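# On the Convergence and Iteration Complexity of Safeguarded Multiplicative Updates for Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin added two safeguard parameters, $\sigma$ and $\delta$, to the multiplicative updates for non-negative matrix factorization (NMF). He proved that all limit points of the resulting algorithms are stationary, and asked whether a limit point must exist. We show that for each of his three algorithms the whole sequence converges to a stationary point, from every non-negative start with finite objective value. Moreover, the violations of the optimality conditions are summable, with one bound for a whole class of data and starting points. In fixed dimensions, at most $O(1/\epsilon)$ iterates therefore fail to be $\epsilon$-stationary, and this order is sharp. For a scale-invariant measure of stationarity we give a second bound that is independent of $\delta$ and logarithmic in $1/\sigma$. The logarithm is also sharp.

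## 1 Introduction

In NMF we are given a non-negative $n\times m$ matrix $V$ and an integer $r$, and look for non-negative $W\in R^{n\times r}$ and $H\in R^{r\times m}$ whose product is close to $V$ (Paatero and Tapper, 1994; Lee and Seung, 1999). The two standard formulations use the Euclidean distance,

$$\min_{W,H\ge0}\ f(W,H)\equiv\frac12\|V-WH\|_F^2, \tag{1}$$

and the generalized Kullback-Leibler divergence,

$$\min_{W,H\ge0}\ f(W,H)\equiv\sum_{ij:V_{ij}>0}V_{ij}\log\frac{V_{ij}}{(WH)_{ij}}+\sum_{ij}(WH-V)_{ij}. \tag{2}$$

The multiplicative updates of Lee and Seung (2001) never increase $f$, but they cannot move an entry that is zero, and their denominators may vanish. Lin (preprint) repaired both defects with small parameters $\sigma$ and $\delta$. He gave one algorithm for (1) and two for (2), and proved that their limit points are stationary. His analysis gives no rate, and it leaves open whether there is any limit point. The journal version (Lin, 2007) obtains limit points for (1) by adding a normalization step. Its conclusion still concerns subsequences.

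Much later work changes the optimization problem. Gillis and Glineur (2012), Takahashi and Hibi (2014) and Takahashi et al. (2018) put a positive lower bound on all variables, and show that limit points are stationary for the restricted problem. Zhao and Tan (2018) study regularized objectives. Leplat (2026) proves convergence of the whole sequence for a joint majorization method, again with a positive lower bound. Among general results, Chen and So (2026) and Chen et al. (2026) prove convergence of Bregman methods whose iterates are bounded. Lyu (2020) gives a block coordinate method on compact sets that reduces a projected-gradient measure to $\epsilon$ in $O(\epsilon^{-2}\log^2(1/\epsilon))$ iterations. Closest in form to our result is Josz (2023), who obtains uniform length bounds and an $o(1/k)$ rate for unconstrained gradient descent with small steps. For matrix factorization he uses a conserved quantity of the gradient flow, which Lin's updates do not preserve.

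We analyze Lin's three algorithms without changing them or the problems. Our results are as follows.

1. The iterates have finite length and converge to a stationary point. This answers Lin's question.
2. The violations of the optimality conditions, summed over all iterations, are at most $C/\sqrt{\sigma\delta}$. For fixed $\sigma$ and $\delta$, the worst-case number of iterations needed for accuracy $\epsilon$ is $\Theta(1/\epsilon)$.
3. At most $C\epsilon^{-2}\log(2+1/\sigma)$ iterates have a scale-invariant violation above $\epsilon$. For fixed small $\epsilon$, the worst case is $\Theta(\log(1/\sigma))$ as $\sigma\to0$.

The constant $C$ depends only on the dimensions and on one number that bounds the data, the start, $\delta$ and $\sigma/\delta$.

Section 2 states the algorithms and explains the obstacles. Section 3 proves the upper bounds for (1), and Section 4 extends them to (2). Section 5 gives the lower bounds, and Section 6 concludes.

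## 2 Safeguarded Multiplicative Updates and Their Convergence Issues

Write $x=(W,H)$, $X=WH$ and $f(x)=\ell_V(X)$. Let $R=\nabla\ell_V(X)$. Thus $R=X-V$ for (1). For (2), $R_{ij}=1-V_{ij}/X_{ij}$, read as $1$ if $V_{ij}=0$. In both cases

$$\nabla_Wf=RH^T\quad\text{and}\quad G\equiv\nabla_Hf=W^TR.$$

Let $\mathbf w_a$ be the $a$th column of $W$, $\mathbf h_a^T$ the $a$th row of $H$, and $\mathbf e$ a vector of ones. Put

$$\alpha_a=\mathbf e^T\mathbf w_a,\qquad\beta_a=\mathbf e^T\mathbf h_a,\qquad Z_a=\mathbf w_a\mathbf h_a^T.$$

All norms are Euclidean or Frobenius norms.

Each algorithm is built from *moves*. A move of $H$ replaces $H$ by $H+\Delta$, where

$$\Delta_{aj}=-\gamma_{aj}G_{aj},\qquad\gamma_{aj}\ge0.$$

All quantities are evaluated at the point where the move starts, and step sizes $\gamma_{aj}$ that are not specified are zero. An iteration makes the moves of $H$ listed below. It then updates $W$ by applying the same rules to $V^T\approx H^TW^T$.

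**Algorithm 1** Minimizing (1) (Algorithm 2 in Lin (preprint))

Let $\bar H_{aj}=\max(H_{aj},\sigma)$ if $G_{aj}<0$, and $\bar H_{aj}=H_{aj}$ otherwise. Make one move with

$$\gamma_{aj}=\frac{\bar H_{aj}}{(W^TW\bar H)_{aj}+\delta}.$$

**Algorithm 2** Minimizing (2) in two stages (Algorithm 4 in Lin (preprint))

(a) Let $B_j=\{a\mid H_{aj}\le\sigma,\ G_{aj}<0\}$. For non-empty $B_j$, let

$$P_j=\sum_{a\in B_j}\alpha_a|G_{aj}|,\qquad Q_j=\sum_{a\in B_j}G_{aj}^2,\qquad\xi_j=\min_{i:V_{ij}>0}X_{ij}.$$

Make a move with $\gamma_{aj}=1/M$ for $a\in B_j$, where $M=1+\max_{j:B_j\ne\emptyset}P_j^2/(Q_j\xi_j)$. If all $B_j$ are empty, this move changes nothing.

(b) Make a move with $\gamma_{aj}=H_{aj}/(\alpha_a+\delta)$ for all $a,j$.

**Algorithm 3** Minimizing (2) one row at a time (Algorithm 5 in Lin (preprint))

For $a=1,\ldots,r$, make a move in row $a$ with $\gamma_{aj}=\bar H_{aj}/(\alpha_a+\delta)$, where

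$$\bar H_{aj}=\begin{cases}\min\Big(\sigma,\ \min\limits_{i:W_{ia}>0,\,V_{ij}>0}X_{ij}/W_{ia}\Big)&\text{if }H_{aj}\le\sigma\text{ and }G_{aj}<0,\\ H_{aj}&\text{otherwise.}\end{cases}$$

The iterates are $x^k=(W^k,H^k)$, $k\ge1$. The *points of iteration $k$* are $x^k$ and the results of the moves that lead to $x^{k+1}$. An iteration has at most $2r+2$ moves. Stationary points are fixed by every move, so we may let all runs continue forever.

A feasible point is stationary if it satisfies the Karush-Kuhn-Tucker (KKT) conditions: each partial derivative is non-negative, and its product with the corresponding variable is zero. With $t^-=\max(-t,0)$, we measure the violation by

$$E(x)=\max_{i,a,j}\Big\{G_{aj}^-,\ (\nabla_Wf)_{ia}^-,\ |H_{aj}G_{aj}|,\ |W_{ia}(\nabla_Wf)_{ia}|\Big\}.$$

Replacing $(\mathbf w_a,\mathbf h_a)$ by $(t\mathbf w_a,\mathbf h_a/t)$ may change $E$, although it does not change $WH$. A measure that is invariant under such scaling is

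$$\hat E(x)=\max_{i,a,j}\Big\{\beta_aG_{aj}^-,\ \alpha_a(\nabla_Wf)_{ia}^-,\ |H_{aj}G_{aj}|,\ |W_{ia}(\nabla_Wf)_{ia}|\Big\}.$$

The result we improve is the following.

**Theorem 1 (Theorems 7 and 13 and Section 5 in Lin (preprint))** *Run Algorithm 1 from a non-negative point, or Algorithm 2 or 3 from a positive point. If a subsequence of $\{x^k\}$ converges to $x^*$, then $E(x^*)=0$.*

The usual way to pass from subsequences to the whole sequence is the Łojasiewicz inequality (Absil et al., 2005; Attouch et al., 2013). Here it meets three difficulties:

1. The level sets of $f$ are unbounded. We cannot assume that the factors are normalized, because the safeguarded updates do not commute with scaling. Through $\bar H$, a large column of $W$ may even slow down the other components.
2. The step sizes are discontinuous and are not bounded away from zero.
3. The Łojasiewicz constants depend on $V$ and on the limit, so they give no worst-case bound.

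To state worst-case bounds, fix $\rho\ge1$. We call a run *$\rho$-admissible* if

- all entries of $V$, $W^1$ and $H^1$ lie in $[0,\rho]$, and $f(x^1)\le\rho$;
- $0<\delta\le\rho$ and $0<\sigma\le\rho\delta$;
- for (2), all positive entries of $V$ are at least $1/\rho$.

Every run with $\sigma,\delta>0$, $x^1\ge0$ and $f(x^1)<\infty$ is $\rho$-admissible for some $\rho$. From now on all runs are $\rho$-admissible. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on $n,m,r,\rho$. In particular, $C$ does not depend on $V$, $x^1$, $\sigma$, $\delta$ or $k$.

The loss $\ell_V$ is a sum of non-negative terms, one for each entry. Hence on $\{X\ge0\mid\ell_V(X)\le\rho\}$ we have $X_{ij}\lesssim1$. For (2) we also have $X_{ij}\gtrsim1$ whenever $V_{ij}>0$. As $\sum_a\alpha_a\beta_a=\sum_{ij}X_{ij}$, feasible points $x,x'$ with function values at most $\rho$ satisfy

$$\alpha_a\beta_a\lesssim1,\qquad\|R\|\lesssim1,\qquad|G_{aj}|\lesssim\alpha_a,\qquad\|R'-R\|\lesssim\|X'-X\|. \tag{3}$$

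The size of the factors themselves is measured by

$$\Lambda=1+\delta\sum_a(\alpha_a+\beta_a).$$

We write $\Lambda_k$ for its value at $x^k$. Note that $\Lambda_1\lesssim1$.

## 3 Minimizing the Euclidean Distance: Convergence and Complexity

Our analysis uses four properties. We state them for $H$ and require their transposed versions for $W$. In each, $\alpha_a$, $\beta_a$, $\Lambda$ and $G$ are evaluated where the move starts.

**(P1)** Every move preserves non-negativity and does not increase $f$. If it decreases $f$ by $s^2$, with $s\ge0$, then $\gamma_{aj}G_{aj}^2\lesssim s^2$.

**(P2)** For the same $s$, we have $\alpha_a|\Delta_{aj}|\lesssim s$ and $\delta\Delta_{aj}^2\lesssim(\beta_a+\delta)s^2$.

**(P3)** For each $(a,j)$, iteration $k$ has a move with $\gamma_{aj}\gtrsim H^k_{aj}/(\alpha_a\Lambda+\delta)$.

**(P4)** For each $(a,j)$, every iteration has a move at which $G_{aj}\ge0$ or $\gamma_{aj}\gtrsim\sigma\delta/\Lambda^2$.

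**Theorem 2** *Algorithm 1 satisfies (P1)–(P4).*

**Proof.** By induction the move starts at a feasible point with $f\le\rho$. Put $A=W^TW$ and $D_{aj}=(A\bar H)_{aj}+\delta$. An entry with $G_{aj}<0$ increases. If $G_{aj}\ge0$, then $\bar H_{aj}=H_{aj}$ and $G_{aj}\le(AH)_{aj}\le D_{aj}$, so the entry stays non-negative.

The descent estimate is that of Lee and Seung (2001) and Lin (preprint). Write $\Delta_{aj}=\bar H_{aj}q_{aj}$ with $q_{aj}=-G_{aj}/D_{aj}$. Since $A$ is symmetric and non-negative, $2q_{aj}q_{bj}\le q_{aj}^2+q_{bj}^2$ gives

$$\|W\Delta\|^2\le\sum_{aj}(A\bar H)_{aj}\bar H_{aj}q_{aj}^2\le\sum_{aj}\gamma_{aj}G_{aj}^2.$$

Thus $s^2=\sum\gamma_{aj}G_{aj}^2-\frac12\|W\Delta\|^2\ge\frac12\sum\gamma_{aj}G_{aj}^2$, which proves (P1).

It follows that $\Delta_{aj}^2\le2\gamma_{aj}s^2$. We have $\alpha_a^2\gamma_{aj}\le n$ because $D_{aj}\ge\|\mathbf w_a\|^2\bar H_{aj}$. We also have $\delta\gamma_{aj}\le\bar H_{aj}\le\beta_a+\sigma$. These bounds give (P2).

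Finally, $(W\bar H)_{ij}\le X_{ij}+\sigma\sum_b\alpha_b\lesssim\Lambda$, so

$$D_{aj}\lesssim\alpha_a\Lambda+\delta\lesssim\Lambda^2/\delta.$$

Since $\bar H_{aj}\ge H_{aj}$, and $\bar H_{aj}\ge\sigma$ when $G_{aj}<0$, we obtain (P3) and (P4). □

In the rest of this section the algorithm enters only through (P1)–(P4). Put

$$s_k=\sqrt{f(x^k)-f(x^{k+1})}\le\sqrt\rho.$$

We first bound the changes within one iteration.

**Theorem 3** *Let $x=x^k$, and let $x'$ be any point of iteration $k$. Then*

$$\|Z_a'-Z_a\|+\|R'-R\|\lesssim s_k,\qquad\Lambda'\lesssim\Lambda_k,\qquad\delta\|x'-x\|\lesssim\sqrt{\Lambda_k}\,s_k.$$

**Proof.** By the first part of (P2), one move changes each $Z_a$ by $\lesssim s_k$. The same then holds for $X$, and by (3) for $R$. The second part of (P2) gives $\delta^2\Delta_{aj}^2\lesssim(\delta\beta_a+\delta^2)s_k^2\lesssim\Lambda s_k^2$. In particular, a move increases $\Lambda$ by at most a bounded factor. The number of moves is bounded, so the claims follow. □

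Next we represent the products $W^kH^k$ by points of a fixed compact set. For $\theta=(t_a,\mathbf y_a,\mathbf z_a)_{a=1}^r\in R^N$, where $N=r(1+n+m)$, define

$$X(\theta)_{ij}=\sum_at_a^4y_{ai}^2z_{aj}^2,\qquad\Phi_V(\theta)=\ell_V(X(\theta)).$$

Given $x^k$, put $p_a=\alpha_a\beta_a$ and define $\theta^k$ by

$$t_a=p_a^{1/4},\qquad y_{ai}=\sqrt{W_{ia}/\alpha_a},\qquad z_{aj}=\sqrt{H_{aj}/\beta_a}.$$

If $p_a=0$, set all these coordinates to zero. Then $X(\theta^k)=W^kH^k$. By (3), there is a constant $c=c(n,m,r,\rho)$ such that every $\theta^k$ lies in the compact set

$$K_V=\{\theta\in[0,c]^N\mid\Phi_V(\theta)\le\rho\}.$$

Square-root coordinates are a known device for multiplicative dynamics; see, for example, Chen et al. (2026). We separate the mass $p_a$ and take its fourth root so that the next estimate loses only a factor $\sqrt{\Lambda_k}$. This is the same factor that appears in Theorem 3.

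**Theorem 4** *For all $k$, $\|\nabla\Phi_V(\theta^k)\|\lesssim\sqrt{\Lambda_k}\,s_k$.*

**Proof.** Fix $a$ and $k$ and drop both indices. If $p=0$, all derivatives with index $a$ vanish. Otherwise, with $\tau=\mathbf w^TR\mathbf h$,

$$\frac{\partial\Phi_V}{\partial z_j}=2\sqrt{\beta h_j}\,(\mathbf w^TR)_j,\qquad\frac{\partial\Phi_V}{\partial y_i}=2\sqrt{\alpha w_i}\,(R\mathbf h)_i,\qquad\frac{\partial\Phi_V}{\partial t}=\frac{4\tau}{p^{1/4}}. \tag{4}$$

Let $\mathbf h^+$ be the $a$th row of $H^{k+1}$ and $\beta^+$ its sum. Since $(W^k,H^{k+1})$ is a point of iteration $k$, (3) and (P2) give

$$\alpha\beta^+\lesssim1,\qquad\alpha\|\mathbf h^+-\mathbf h\|\lesssim s. \tag{5}$$

By (P1), (P3) and Theorem 3, some point $x'$ of the iteration satisfies $h_j(\mathbf w^TR')_j^2\lesssim(\alpha\Lambda+\delta)s^2$. Also $h_j(\mathbf w^T(R'-R))_j^2\lesssim\beta\alpha^2s^2\lesssim\alpha s^2$. Hence

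$$h_j(\mathbf w^TR)_j^2\lesssim(\alpha\Lambda+\delta)s^2. \tag{6}$$

The moves of $W$ take place at $H=H^{k+1}$. For them the same argument gives

$$w_i(R\mathbf h^+)_i^2\lesssim(\beta^+\Lambda+\delta)s^2. \tag{7}$$

Multiply (6) by $\beta$ and (7) by $\alpha$, and use (5) to replace $\mathbf h^+$ by $\mathbf h$. As $\delta\alpha$ and $\delta\beta$ are at most $\Lambda$, we get

$$\beta h_j(\mathbf w^TR)_j^2\lesssim\Lambda s^2,\qquad\alpha w_i(R\mathbf h)_i^2\lesssim\Lambda s^2. \tag{8}$$

This bounds the first two derivatives in (4). It remains to show that $\tau^2\lesssim\sqrt p\,\Lambda s^2$. Recall that $p\lesssim1$.

Case 1: $s\ge\sqrt p$. By (3), $\tau^2\lesssim p^2\lesssim\sqrt p\,s^2$.

Case 2: $\delta\beta\le\sqrt p$. The Cauchy-Schwarz inequality and (6) give

$$\tau^2\le\beta\sum_jh_j(\mathbf w^TR)_j^2\lesssim(p\Lambda+\delta\beta)s^2\lesssim\sqrt p\,\Lambda s^2.$$

Case 3: $s<\sqrt p$ and $\delta\beta>\sqrt p$. Then $\alpha=p/\beta<\delta\sqrt p$, so $\alpha/\delta\lesssim1$ and $\alpha\delta\lesssim\sqrt p$. Every value $\beta'$ that the row sum takes during the iteration satisfies $\alpha\beta'\lesssim p+s\lesssim\sqrt p$ by (P2). Therefore (7) gives

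$$(\mathbf w^TR\mathbf h^+)^2\le\alpha\sum_iw_i(R\mathbf h^+)_i^2\lesssim(\alpha\beta^+\Lambda+\alpha\delta)s^2\lesssim\sqrt p\,\Lambda s^2.$$

By the second part of (P2), each move of $H$ satisfies

$$\alpha^2\Delta_{aj}^2\lesssim\frac\alpha\delta(\alpha\beta'+\alpha\delta)s^2\lesssim\sqrt p\,s^2.$$

Thus $(\mathbf w^TR(\mathbf h^+-\mathbf h))^2\lesssim\sqrt p\,s^2$, and the bound on $\tau$ follows. □

We can now prove that the iterates are bounded.

**Theorem 5** *We have $\sup_k\Lambda_k\lesssim1$ and $\sum_{k=1}^\infty s_k\lesssim1$.*

**Proof.** Apply Lemma 1 in Appendix A to the sequence $\{\theta^k\}$. It gives $L\lesssim1$ and numbers $\lambda_k\ge0$ with $\sum\lambda_k\le L$ such that, for all but at most $L$ indices $k$,

$$s_k^2\le\lambda_k\max\big(\|\nabla\Phi_V(\theta^k)\|,\|\nabla\Phi_V(\theta^{k+1})\|\big).$$

Put $u_k=s_k/\sqrt{\Lambda_k}$. For these indices, Theorem 4 and $\Lambda_{k+1}\lesssim\Lambda_k$ imply

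$$\Lambda_ku_k^2\le C\lambda_k\Lambda_k(u_k+u_{k+1}).$$

The factor $\Lambda_k$ cancels, and the arithmetic-geometric mean inequality gives

$$u_k\le\tfrac14(u_k+u_{k+1})+C\lambda_k.$$

For the exceptional indices we use $u_k\le\sqrt\rho$. Summing over $k\le T$ yields

$$\frac12\sum_{k=1}^Tu_k\le CL+\Big(L+\frac14\Big)\sqrt\rho.$$

Hence $\sum_ku_k\lesssim1$. By Theorem 3,

$$\Lambda_{k+1}\le\Lambda_k+C'\sqrt{\Lambda_k}\,s_k=\Lambda_k(1+C'u_k).$$

So $\Lambda_k\le\Lambda_1\exp(C'\sum_lu_l)\lesssim1$. Then $s_k\lesssim u_k$, and the second claim follows. □

This leads to our main theorem.

**Theorem 6** *For every $V\ge0$, $\sigma,\delta>0$ and $x^1\ge0$, the sequence generated by Algorithm 1 converges to a stationary point of (1). There is $C=C(n,m,r,\rho)$ such that every $\rho$-admissible run satisfies*

$$\sum_{k=1}^\infty\|W^{k+1}H^{k+1}-W^kH^k\|\le C,\qquad\sum_{k=1}^\infty\|x^{k+1}-x^k\|\le\frac C\delta,\qquad\sum_{k=1}^\infty E(x^k)\le\frac C{\sqrt{\sigma\delta}}. \tag{9}$$

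*In particular, $E(x^k)>\epsilon$ for at most $C/(\epsilon\sqrt{\sigma\delta})$ indices $k$.*

**Proof.** The first two bounds follow from Theorems 3 and 5. These theorems also show that $\Lambda\lesssim1$, and so $\alpha_a,\beta_a\lesssim1/\delta$, at every point of every iteration.

We claim that $E(x^k)\lesssim s_k/\sqrt{\sigma\delta}$. Since $H_{aj}\le\beta_a$ and $W_{ia}\le\alpha_a$, (8) shows that at $x^k$

$$|H_{aj}G_{aj}|+|W_{ia}(\nabla_Wf)_{ia}|\lesssim s_k. \tag{10}$$

If $p_a=0$, both products vanish, so (10) holds in that case too.

Now fix $(a,j)$, and let $x'$ be the start of the move given by (P4). By (P1), $(G'_{aj})^-\lesssim s_k/\sqrt{\sigma\delta}$. By Theorem 3,

$$\|G'-G\|\le\|W'\|\,\|R'-R\|+\|W'-W\|\,\|R\|\lesssim s_k/\delta.$$

As $1\lesssim1/\delta\lesssim1/\sqrt{\sigma\delta}$, we get $G_{aj}^-\lesssim s_k/\sqrt{\sigma\delta}$ at $x^k$. The entries of $\nabla_Wf$ are treated in the same way. This proves the claim, and Theorem 5 gives the third bound.

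By the second bound, $x^k$ converges to some $x^*$. The function $E$ is continuous on the closed set $\{x\ge0\mid f(x)\le\rho\}$, so $E(x^*)=\lim E(x^k)=0$. □

The safeguards are meant to be tiny, and then $1/\sqrt{\sigma\delta}$ is large. The next theorem shows that in the scale-invariant measure their cost is only logarithmic. The reason is that an entry grows geometrically for as long as its scaled partial derivative stays below a negative threshold.

**Theorem 7** *There is $C=C(n,m,r,\rho)$ such that, for every $\rho$-admissible run of Algorithm 1 and every $\epsilon\in(0,1]$,*

$$\#\{k\mid\hat E(x^k)>\epsilon\}\le C\,\frac{\log(2+1/\sigma)}{\epsilon^2}. \tag{11}$$

**Proof.** By (10) and Theorem 5, the last two terms in $\hat E$ exceed $\epsilon$ for $\lesssim1/\epsilon$ indices. We now fix $(a,j)$ and count the iterates at which

$$g\equiv\beta_aG_{aj}=\big((Z_a\mathbf e)^TR\big)_j$$

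is below $-\epsilon$. The count for an entry of $W$ is the same.

By (3) and Theorem 3, the values of $g$ at any two points of iteration $k$ differ by at most $C_1s_k$. Group the indices $k$ by the integer part of $(2C_1/\epsilon)\sum_{l<k}s_l$. Each group consists of consecutive indices, and by Theorem 5 there are $\lesssim1/\epsilon$ groups.

Consider a group that contains an iterate with $g<-\epsilon$. If $k$ and $k+1$ both belong to it, then $g\le-\epsilon/2$ at all points of iteration $k$. No move of that iteration decreases $H_{aj}$. The move in (P3) increases it by

$$\frac{\gamma_{aj}|g|}{\beta_a}\gtrsim\frac{\epsilon H^k_{aj}}{\alpha_a\beta_a\Lambda+\delta\beta_a}\gtrsim\epsilon H^k_{aj}.$$

The move in (P4) increases it by $\gtrsim\sigma\delta\epsilon/\beta_a\gtrsim\sigma\delta^2\epsilon\gtrsim\sigma^3\epsilon$. The total increase is at least the larger of these two amounts. So for a constant $c_1\in(0,1]$,

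$$H^{k+1}_{aj}+\sigma^3\ge(1+c_1\epsilon)(H^k_{aj}+\sigma^3).$$

On the other hand, $\sigma^3\le H^k_{aj}+\sigma^3\lesssim1/\delta\lesssim1/\sigma$ for all $k$. The group therefore has $\lesssim\epsilon^{-1}\log(2+1/\sigma)$ members. Multiplying by the number of groups gives (11). □

A small value of $\hat E$ also yields a point with a small value of $E$. Scale each component so that $\alpha_a=\beta_a=\sqrt{p_a}$, setting both vectors to zero if $p_a=0$. The resulting point $\tilde x$ has the same product $WH$. At $\tilde x$, (3) gives $(G^-_{aj})^2\lesssim\alpha_aG_{aj}^-=\beta_aG_{aj}^-$, and likewise for $W$. As $\hat E\lesssim1$, we get $E(\tilde x)\lesssim\hat E(x)^{1/2}$.

## 4 Minimizing the Divergence: The Same Bounds

For (2) we only have to verify the four properties. Lin (preprint) proves that stage (a) of Algorithm 2 and the moves of Algorithm 3 decrease $f$. We need to know by how much.

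**Theorem 8** *Algorithms 2 and 3 satisfy (P1)–(P4).*

**Proof.** Again we may assume that the move starts at a feasible point with $f\le\rho$. Fix a column $j$ and drop this index. Let $I=\{i\mid V_i>0\}$ and

$$\Gamma_a=\sum_{i\in I}\frac{W_{ia}V_i}{X_i}=\alpha_a-G_a.$$

The move changes this column's contribution to $f$ by

$$\phi=\sum_a\alpha_a\Delta_a-\sum_{i\in I}V_i\log\Big(1+\frac{(W\Delta)_i}{X_i}\Big). \tag{12}$$

We prove (P1) and (P2) for the two kinds of moves.

Case 1: stage (b) of Algorithm 2, or a move of Algorithm 3. For the former put $\bar H=H$. For the latter put $\bar H_a=0$ in the rows that are not updated. In both,

$$\Delta_a=\bar H_aq_a,\qquad q_a=-\frac{G_a}{\alpha_a+\delta},\qquad0<1+q_a=\frac{\Gamma_a+\delta}{\alpha_a+\delta}\lesssim1.$$

An updated entry with $q_a<0$ has $\bar H_a=H_a$, so non-negativity is preserved. By the definition of $\bar H$, the weights $\pi_{ia}=W_{ia}\bar H_a/X_i$ satisfy $\sum_a\pi_{ia}\le1$ for $i\in I$. Thus the logarithms in (12) are finite, and concavity gives

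$$\log\Big(1+\sum_a\pi_{ia}q_a\Big)\ge\sum_a\pi_{ia}\log(1+q_a).$$

Using this and then $q_a\ge\log(1+q_a)$, we obtain

$$\phi\le\sum_a\bar H_a\big(\alpha_aq_a-\Gamma_a\log(1+q_a)\big)\le-\sum_a\bar H_a(\alpha_a+\delta)\big((1+q_a)\log(1+q_a)-q_a\big).$$

By Taylor's theorem the last factor is at least $q_a^2/(2\max(1,1+q_a))$. Hence $-\phi\gtrsim\sum_a\gamma_aG_a^2$, which proves (P1).

As in Theorem 2, (P2) follows from $\delta\gamma_a\le\bar H_a\le\beta_a+\sigma$ once we know that $\alpha_a^2\gamma_a\le\alpha_a\bar H_a\lesssim1$. If $\bar H_a\le H_a$, this is (3). Otherwise $G_a<0$, and

$$\alpha_a\bar H_a\le\Gamma_a\bar H_a=\sum_{i\in I}V_i\pi_{ia}\lesssim1.$$

Case 2: stage (a) of Algorithm 2. We may assume $B\ne\emptyset$. A negative $G_a$ forces $\alpha_a>0$ and $I\neq\emptyset$, so $P$, $Q$ and $\xi$ are positive. Put $\kappa=Q/P$; by (3), $\kappa\lesssim1$. We have $\Delta\ge0$. For $i\in I$, the numbers $\omega_i=(W\Delta)_i/X_i$ satisfy

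$$0\le\omega_i\le\frac P{M\xi}\le\kappa,\qquad\sum_{i\in I}V_i\omega_i=\sum_a\Gamma_a\Delta_a=\frac{P+Q}M.$$

Since $\log(1+\omega)\ge2\omega/(2+\omega)$ for $\omega\ge0$, (12) gives

$$\phi\le\frac PM-\frac2{2+\kappa}\cdot\frac{P+Q}M=-\frac Q{(2+\kappa)M}.$$

Thus $Q/M\lesssim s^2$, which proves (P1). For (P2), $M\ge1$ gives $\Delta_a^2\le Q/M$, and $M\ge P^2/(Q\xi)$ gives $(\alpha_a\Delta_a)^2\le P^2/M^2\le\xi Q/M\lesssim s^2$.

Property (P3) holds at the move of Case 1 that updates the entry. There $\bar H_{aj}\ge H_{aj}$, and no earlier move of the iteration has decreased $H_{aj}$.

For (P4), consider Algorithm 2 first. If $H^k_{aj}>\sigma$, stage (b) has $\gamma_{aj}\ge\sigma/(\alpha_a+\delta)\gtrsim\sigma\delta/\Lambda$. If $H^k_{aj}\le\sigma$, then at stage (a) either $G_{aj}\ge0$ or $\gamma_{aj}=1/M$. By the Cauchy-Schwarz inequality,

$$M\lesssim1+\sum_b\alpha_b^2\lesssim\Lambda^2/\delta^2\lesssim\Lambda^2/(\sigma\delta).$$

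In Algorithm 3, if $G_{aj}<0$ when row $a$ is updated, then $\bar H_{aj}\gtrsim\min(\sigma,1/\alpha_a)\gtrsim\sigma/\Lambda$. Hence $\gamma_{aj}\gtrsim\sigma\delta/\Lambda^2$. □

The proofs of Theorems 3–7 now apply without change.

**Theorem 9** *For every $V\ge0$, $\sigma,\delta>0$ and $x^1\ge0$ with $f(x^1)<\infty$, Algorithms 2 and 3 converge to stationary points of (2). Their $\rho$-admissible runs satisfy (9) and (11).*

## 5 Lower Bounds on the Number of Iterations

The upper bounds count all iterates with a large violation. We now show that the orders $1/\epsilon$ and $\log(1/\sigma)$ are needed even to reach the first iterate with a small one.

Both examples have $n=r=2$, $m=3$ and $\rho=4$, and both work for all three algorithms. They extend to all larger dimensions by padding $V$, $W^1$ and $H^1$ with zeros. The added variables have non-negative partial derivatives, so they stay zero and do not affect the others. In this section $\eta$ is a sufficiently small positive number, and all constants are absolute.

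**Theorem 10** *There are $c,\epsilon_0>0$ with the following property. For each of Algorithms 1–3, all $0<\sigma\le\delta\le1$ and all $0<\epsilon\le\epsilon_0$, some $4$-admissible run has $\min(E(x^k),\hat E(x^k))>\epsilon$ for all $k\le c/\epsilon$.*

**Proof.** Let $\mathbf d=(1,-1)^T$, $\mathbf c=(1,-1,0)^T$ and

$$V=\mathbf e\mathbf e^T+\eta\,\mathbf d\mathbf c^T,\qquad W^1=\frac13\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad H^1=\begin{bmatrix}2&1&1\\1&2&2\end{bmatrix}.$$

Then $W^1H^1=\mathbf e\mathbf e^T$ and $f(x^1)\lesssim\eta^2$. The null space of $H^1$ is spanned by $(0,1,-1)^T$, and $\det[H^1\mathbf e,H^1\mathbf c]=-9$. So there is a closed ball $\mathcal N$ around $x^1$, independent of $\eta$, on which

- all variables are at least $1/4$;
- $|\det[H\mathbf e,H\mathbf c]|\ge1$;
- a unit null vector $\boldsymbol\nu$ of $H$ satisfies $|\mathbf c^T\boldsymbol\nu|\ge1/2$.

We claim that $\|\nabla f(x)\|\gtrsim\eta^2$ whenever $x\in\mathcal N$ and $f(x)\le f(x^1)$. On $\mathcal N$ both losses are comparable to $\|X-V\|^2$. Thus $X=V+O(\eta)=\mathbf e\mathbf e^T+O(\eta)$, and $R=X-V+O(\eta^2)$. From $X\boldsymbol\nu=0$ we get $\mathbf d^T(V-X)\boldsymbol\nu=2\eta\,\mathbf c^T\boldsymbol\nu$. Hence $\|R\|\gtrsim\eta$.

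If $\|RH^T\|>\eta^2$, the claim holds. Otherwise

$$WHH^T=VH^T+O(\eta^2),\qquad\det(VH^T)=-2\eta\det[H\mathbf e,H\mathbf c].$$

So $|\det W|\gtrsim\eta$, and the smallest singular value of $W$ is $\gtrsim\eta$. Then $\|W^TR\|\gtrsim\eta^2$, and the claim holds again. As all variables are at least $1/4$, both $E(x)$ and $\hat E(x)$ are $\gtrsim\eta^2$.

By the first part of (P2), a move that starts in $\mathcal N$ and decreases $f$ by $s^2$ has length $\lesssim s$. The total decrease is at most $f(x^1)\lesssim\eta^2$. If the first $T$ moves start in $\mathcal N$, their total length is therefore $\lesssim\eta\sqrt T$. So the run stays in $\mathcal N$ for $\gtrsim\eta^{-2}$ iterations. Taking $\eta^2$ to be a large constant multiple of $\epsilon$ completes the proof. □

**Theorem 11** *There are $c,\epsilon_0>0$ with the following property. For each of Algorithms 1–3, all $0<\epsilon\le\epsilon_0$ and all $0<\sigma\le\delta\le1$ with $\sigma\le\epsilon^8$, some $4$-admissible run has $\min(E(x^k),\hat E(x^k))>\epsilon$ for all $k\le c\,\epsilon^{-1}\log(1/\sigma)$.*

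**Proof.** Let $\eta=5\epsilon$ and

$$V=\begin{bmatrix}1+\eta&1-\eta&3\\1-\eta&1+\eta&2\end{bmatrix},\qquad W^*=\begin{bmatrix}1&2\\1&1\end{bmatrix},\qquad H^*=\begin{bmatrix}1&1&1\\0&0&1\end{bmatrix}.$$

For both losses, the only non-zero partial derivatives at $x^*=(W^*,H^*)$ are $G_{21}=-\eta$ and $G_{22}=\eta$. Choose a constant $c_0>0$ such that, on the ball $\mathcal N$ of radius $c_0\eta$ around $x^*$, all partial derivatives are within $\eta/2$ of their values at $x^*$. At feasible points of $\mathcal N$, both $E$ and $\hat E$ are at least $\eta/4>\epsilon$.

Start from $x^*$ with $H_{21}$ changed to $2\sigma$. This point lies in $\mathcal N$. Suppose that the first $T$ moves start in $\mathcal N$, and let $x$ be the point they reach. During these moves $H_{22}$ stays zero and $H_{21}$ does not decrease. Every variable except $H_{22}$ exceeds $\sigma$. Hence stage (a) of Algorithm 2 does nothing, and in the other moves each non-zero step size is the variable divided by a number $\gtrsim1$. Consequently

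$$\|x-x^*\|\lesssim\eta\quad\text{and}\quad H_{21}\le2\sigma e^{C_2\eta T}$$

for a constant $C_2$.

Setting $H_{21}$ to zero changes $f(x)$ by $\lesssim H_{21}$. It also makes the first two columns of $WH$ a matrix of rank one. The matrix of ones is a best non-negative rank-one approximation of the first two columns of $V$. For (1) this follows from the singular value decomposition. For (2) the optimum is the product of the row and column sums divided by the total. Since $x^*$ fits the third column exactly, we conclude that $f(x^*)-f(x)\lesssim H_{21}$.

We also have $f(x^1)-f(x^*)\lesssim\sigma$, so the $T$ moves decrease $f$ by $\lesssim\sigma e^{C_2\eta T}$ in total. As in Theorem 10, (P2) now gives

$$\|x-x^*\|\lesssim\sigma+\big(T\sigma e^{C_2\eta T}\big)^{1/2}.$$

If $T\le\log(1/\sigma)/(2C_2\eta)$, the right side is

$$\lesssim\big(\sigma^{1/2}\log(1/\sigma)/\eta\big)^{1/2}\lesssim\big(\sigma^{7/16}/\eta\big)^{1/2}\le\eta^{5/4}.$$

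For small $\eta$ this places $x$ in $\mathcal N$. By induction the run stays in $\mathcal N$ for all such $T$. An iteration has at most four moves, so the theorem follows. □

In the last example, $x^*$ is a non-stationary fixed point of the original Lee-Seung updates, and these updates are continuous at $x^*$. Positive starts close enough to $x^*$ therefore stay in $\mathcal N$ for any prescribed number of iterations. Chen et al. (2024) describe the same trap for mirror descent. Thus the original updates admit no iteration bound that is uniform over bounded positive starts.

## 6 Discussion and Conclusions

Two quantitative questions remain. First, our constants come from a finiteness theorem, and we have not estimated their growth with $n$, $m$, $r$ and $\rho$. The $O(1/\epsilon)$ bound is thus a statement about fixed dimensions. Second, when $\epsilon$ and $\sigma$ tend to zero together, Theorems 7 and 11 differ by a factor $1/\epsilon$.

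We have strengthened Lin's theorem in two ways:

1. His three algorithms converge as whole sequences to stationary points of the original problems. No normalization, positive lower bound, penalty or non-degeneracy assumption is needed.
2. The safeguards give a worst-case guarantee that the original updates lack. Its order is exactly $1/\epsilon$ for fixed safeguards, and exactly $\log(1/\sigma)$ for a fixed small scale-invariant accuracy.

## A A Technical Lemma

The lemma below is a discrete form of an argument of D'Acunto and Kurdyka (2021), which builds on Kurdyka (1998). They compare gradient trajectories with a curve that minimizes the gradient norm on each level set.

We call a set or map *definable* if it is first-order definable, with real parameters, in the real field with the exponential function. This structure is o-minimal (Wilkie, 1996). We use two standard consequences (van den Dries, 1998, Chapters 3, 6 and 7).

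1. *Definable choice.* From a definable family of non-empty sets one can select one point of each set by a definable map.
2. *Uniform monotonicity.* Let $g(V,v)$ be a definable real function, where $v$ is a real variable. There is an integer $J$ such that, for every $V$, the real line can be cut at $J$ or fewer points so that on each remaining open interval $g(V,\cdot)$ is either nowhere defined, or continuously differentiable and monotone.

The functions $\Phi_V$ and sets $K_V$ of Section 3 are built from polynomials and logarithms. They are therefore definable jointly in $(V,\theta)$, and so is $\nabla\Phi_V$. Each $\Phi_V$ is smooth on an open set containing $K_V$.

**Lemma 1** *There is $L=L(n,m,r,\rho)$ with the following property. Let $V\ge0$, and let $\theta^k\in K_V$ be a sequence along which $f_k=\Phi_V(\theta^k)$ is non-increasing. Then there are $\lambda_k\ge0$ with $\sum_k\lambda_k\le L$ such that*

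$$f_k-f_{k+1}\le\lambda_k\max\big(\|\nabla\Phi_V(\theta^k)\|,\|\nabla\Phi_V(\theta^{k+1})\|\big)$$

*for all but at most $L$ indices $k$.*

**Proof.** For $v\in\Phi_V(K_V)$, let $\mu_V(v)$ be the minimum of $\|\nabla\Phi_V\|$ on the compact set $\{\theta\in K_V\mid\Phi_V(\theta)=v\}$. Choose a minimizer $\zeta_V(v)$ definably in $(V,v)$. Apply uniform monotonicity to $\mu$ and to the $N$ coordinates of $\zeta$. We obtain at most $J$ cut points in total, with $J$ independent of $V$. On each remaining interval that meets $\Phi_V(K_V)$, all these functions are defined, continuously differentiable and monotone. Since $K_V\subset[0,c]^N$, the curve $\zeta_V$ has length at most $Nc$ on each such interval.

Call $k$ exceptional if $f_{k+1}<f_k$ and $[f_{k+1},f_k]$ contains a cut point. The intervals $[f_{k+1},f_k]$ have disjoint interiors, so at most $2J$ indices are exceptional. Put $\lambda_k=0$ if $k$ is exceptional or $f_{k+1}=f_k$. Otherwise let $\lambda_k$ be the length of $\zeta_V$ on $[f_{k+1},f_k]$. Then $\sum_k\lambda_k\le(J+1)Nc$.

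In the last case, differentiating $\Phi_V(\zeta_V(v))=v$ gives $1\le\mu_V(v)\|\zeta_V'(v)\|$. Integrating over $[f_{k+1},f_k]$ and using the monotonicity of $\mu_V$, we get

$$f_k-f_{k+1}\le\lambda_k\max\big(\mu_V(f_k),\mu_V(f_{k+1})\big).$$

Since $\mu_V(f_l)\le\|\nabla\Phi_V(\theta^l)\|$ for every $l$, the lemma holds with $L=\max(2J,(J+1)Nc)$. □

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16:531–547, 2005.

H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137:91–129, 2013.

H. Chen, J. Fan, and A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.

H. Chen, J. Li, and A. M.-C. So. Spurious stationarity and hardness results for mirror descent. arXiv preprint, 2024.

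H. Chen and A. M.-C. So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.

D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. *Annales Polonici Mathematici*, 127, 2021.

N. Gillis and F. Glineur. Accelerated multiplicative updates and hierarchical ALS algorithms for nonnegative matrix factorization. *Neural Computation*, 24:1085–1105, 2012.

C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Mathematical Programming*, 2023. arXiv:2303.03534.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48:769–783, 1998.

D. D. Lee and H. S. Seung. Learning the parts of objects by non-negative matrix factorization. *Nature*, 401:788–791, 1999.

D. D. Lee and H. S. Seung. Algorithms for non-negative matrix factorization. In *Advances in Neural Information Processing Systems 13*, pages 556–562, 2001.

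V. Leplat. Joint majorization-minimization for nonnegative CP and Tucker decompositions under β-divergences: Unfolding-free updates. arXiv:2602.14683, 2026.

C.-J. Lin. On the convergence of multiplicative update algorithms for non-negative matrix factorization. Preprint, Department of Computer Science, National Taiwan University. (The version that treats both (1) and (2).)

C.-J. Lin. On the convergence of multiplicative update algorithms for nonnegative matrix factorization. *IEEE Transactions on Neural Networks*, 18:1589–1596, 2007.

H. Lyu. Convergence and complexity of block coordinate descent with diminishing radius for nonconvex optimization. arXiv:2012.03503, 2020.

P. Paatero and U. Tapper. Positive matrix factorization: A non-negative factor model with optimal utilization of error estimates of data values. *Environmetrics*, 5:111–126, 1994.

N. Takahashi and R. Hibi. Global convergence of modified multiplicative updates for nonnegative matrix factorization. *Computational Optimization and Applications*, 57:417–440, 2014.

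N. Takahashi, J. Katayama, M. Seki, and J. Takeuchi. A unified global convergence analysis of multiplicative update rules for nonnegative matrix factorization. *Computational Optimization and Applications*, 71:221–250, 2018.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9:1051–1094, 1996.

R. Zhao and V. Y. F. Tan. A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization. *IEEE Transactions on Signal Processing*, 66:129–138, 2018.
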